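# Kemeny Aggregation Is Order-Optimal for Every Panel of Heterogeneous Voters

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Background:** Kabla and Meir proved that, under Condorcet noise, the optimally weighted Kemeny rule makes $O(m\log m)$ pairwise errors in expectation on $m$ items, for a fixed panel of experts. They asked whether it matches the optimal rule, and how its error depends on the experts and their weights.

**Objectives and Research Questions:** We study these questions with no parameter held fixed, and for each item and pair separately.

**Methods:** A differential inequality shows that the Kemeny ranking cannot adapt much to the noise in any one item's comparisons.

**Results:** Let $\varepsilon$ be the panel's error probability on a single comparison, and $\Phi$ its committee potential. Up to absolute constants, both the Kemeny rule and the optimal rule have expected Kendall-tau error $\varepsilon m\min\{m,1+1/\Phi\}$. Kemeny reverses a pair at true distance $k$ with probability at most $Ce^{-c\Phi k}$, and no rule does better than $\frac14e^{-4\Phi k}$. An analogous upper bound holds for arbitrary nonnegative weights.

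**Conclusions:** Weighted Kemeny is within a universal factor of optimal, however weak, strong or unequal the experts are.

## KEYWORDS

Rank Aggregation, Kemeny Rule, Noisy Sorting, Minimax Rates

## 1 INTRODUCTION

Imagine a panel deciding which of two items is better, where expert $i$ is right with probability $p_i$. The best procedure is a majority vote with the *Grofman weights* $q_i^*=\log\frac{p_i}{1-p_i}$ [7]. Its error probability $\varepsilon$ is governed by the *committee potential* $\Phi=\sum_i(p_i-\frac12)q_i^*$ of Berend and Kontorovich [2].

*From two items to many.* If the panel compares every pair among $m$ items, the most likely ranking is the Kemeny ranking with the same weights [9, 14]. Being most likely does not make a ranking closest to the truth on average, and indeed the Kemeny rule does not minimize the expected distance [9]. We ask how much it can lose.

### 1.1 Known Bounds on the Distance

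Kabla and Meir [9, Theorem 14] bound the expected Kendall-tau error of weighted Kemeny by $O(m\log m)$, with leading term $4m\log m/\Phi$. For a fixed panel they prove a lower bound of $\Omega(m)$ for all rules.

*Noisy sorting.* For fixed noise, Braverman and Mossel [3] state that the maximum likelihood ranking has $O(m)$ errors and maximum displacement $O(\log m)$, with high probability. Kabla and Meir point out a faulty union bound in the proof of the first claim. That step can be repaired by grouping rankings by their distance $j$ from the truth, since each group has at most $\binom{j+m}{m}$ members. We therefore regard $O(m)$ for a fixed panel as due to [3]. This argument does not give a universal factor, as it yields order $m\Phi^{-1}\log(1/\Phi)$ for small $\Phi$. Geissmann et al. [6] obtain the same orders in $m$ with a fast algorithm, for a fixed error probability below $1/4$.

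*Minimax rates.* For comparisons of accuracy $\frac12+\lambda$, Mao, Weed and Rigollet [11] show that the best possible error is of order $\min\{m^2,m/\lambda^2\}$. Their estimator is a sieve variant of maximum likelihood, rather than the Kemeny rule. That result concerns the total error only, and has a logarithmic gap for nearly perfect comparisons. Kunisky, Spielman and Yu [10] identify when $o(m^2)$ errors are achievable. In the Bradley–Terry–Luce model, Chen, Gao and Zhang [4] find a transition between polynomial and exponential rates similar to the one below.

### 1.2 Our Contribution

Our main result, Theorem 5, bounds the error of the exact Kemeny rule on every item. With Grofman weights it reads
$$Pr(\text{a given item is displaced by at least }k\text{ places})\le Ce^{-c\Phi k},$$
with absolute constants. In particular, $\Phi$ may vanish with $m$ at any rate. We know of no earlier bound for the Kemeny rule at the optimal scale $1/\Phi$.

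From this we obtain the order of the expected distance (Theorem 7 and Proposition 8):
$$D(KY,\boldsymbol p,\boldsymbol q^*)\;\asymp\;\inf_g D(g,\boldsymbol p,\boldsymbol q^*)\;\asymp\;\varepsilon\, m\,\min\{m,\,1+1/\Phi\}.$$
Kemeny is also order-optimal for maximum displacement and for the probability of making any error (Corollary 9). Theorem 5 covers non-optimal weights as well.

The lower bounds use standard testing arguments. The difficulty is the upper bound for weak panels. There, an item is located by comparisons with about $1/\Phi$ neighbors. These are themselves misplaced on the same scale, and the rule orders them *after* seeing those comparisons. Section 3 controls this dependence.

## 2 PRELIMINARIES

*The noise model.* The items are $I=\{1,\dots,m\}$, with $m\ge2$. Unless stated otherwise, the true ranking $L^*$ is $1\succ\dots\succ m$. Each of $n$ experts reports on each pair, independently, and expert $i$ is correct with probability $p_i\in[\frac12,1)$. Not all $p_i$ equal $\frac12$. The weights $q_i$ are nonnegative and not all zero. For Grofman weights, assuming $p_i\ge\frac12$ loses nothing, since an expert's reports can be reversed. Logarithms are natural.

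*The Kemeny rule.* Let $M_{xy}=-M_{yx}$ be the total weight voting for $x$ over $y$, minus the weight voting the other way. Its *noise* is $Z_{xy}=M_{xy}-EM_{xy}$. For a ranking $L$ of any set of items, put
$$H(L)=\tfrac12\sum_{x\succ_Ly}M_{xy}.$$
This is the Kemeny score up to a constant. The rule $KY$ returns a uniformly random maximizer $\hat L$ of $H$ over the rankings of $I$. We write $r(x)$ for the position of $x$ in $\hat L$.

As in [9], $D(g,\boldsymbol p,\boldsymbol q)$ is the expected number of pairs reversed by rule $g$, for the worst $L^*$. Let $\pi_g(a,b)$ be the probability that $g$ reverses the items of true ranks $a<b$, when $L^*$ is uniformly random. Then $D(g,\boldsymbol p,\boldsymbol q)\ge\sum_{a<b}\pi_g(a,b)$. For Kemeny, equality holds and the choice of $L^*$ is immaterial.

*Strength of a panel.* The margins $M_{xy}$, $x<y$, are independent copies of $X=\sum_iq_i\xi_i$, where the $\xi_i$ are independent signs with $Pr(\xi_i=1)=p_i$. Define
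$$J=J(\boldsymbol p,\boldsymbol q)=-\log\inf_{\lambda\ge0}Ee^{-\lambda X}.$$
For Grofman weights, $X$ is the log-likelihood ratio, and $\varepsilon=Pr(X<0)+\frac12Pr(X=0)$. The next lemma collects standard facts.

**Lemma 1.** *We always have $J\ge(EX)^2/(2\sum_iq_i^2)$. For $\boldsymbol q=\boldsymbol q^*$ we have $\Phi/2\le J\le\Phi$, and any test between two true rankings that differ on $k$ pairs has average error at least $\frac14e^{-2Jk}$. In particular, $\varepsilon\ge\frac14e^{-2J}$ for these weights.*

*Proof.* The first claim follows from Hoeffding's lemma.

For Grofman weights, $Ee^{-\lambda X}$ is convex and symmetric about $\lambda=\frac12$, so $e^{-J}=\prod_i2\sqrt{p_i(1-p_i)}$. With $v_i=q_i^*/2$, we get $J=\sum_i\int_0^{v_i}\tanh v\,dv$ and $\Phi=\sum_iv_i\tanh v_i$. The comparison follows since $\tanh$ is increasing and concave on $[0,\infty)$.

The two laws $P,P'$ satisfy $\sum\sqrt{PP'}=e^{-Jk}$. The best average error is $\frac12\sum\min(P,P')$, which is at least $\frac14(\sum\sqrt{PP'})^2$ by Cauchy–Schwarz. □

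*Constants.* The letters $c,C$ denote positive absolute constants, which may change between occurrences. The symbol $\asymp$ hides only such constants.

*Probabilistic tools.* Let $\|Y\|=\inf\{s>0:Ee^{Y^2/s^2}\le2\}$ be the subgaussian norm. We use its triangle inequality and the following facts. For the first three, see [13, Chapter 2], together with Doob's maximal inequality.

- **(F1)** If $\|Y\|\le s$, then $Pr(|Y|>y)\le2e^{-y^2/s^2}$ and $Ee^{\lambda|Y|}\le2e^{\lambda^2s^2}$. Conversely, if $Ee^{\lambda Y}\le Ce^{\lambda^2s^2}$ for all $\lambda\ge0$, then $\|Y_+\|\le C's$.
- **(F2)** The maximum of $K$ variables of norm at most $s$ has norm at most $Cs\sqrt{\log 2K}$.
- **(F3)** For $k$ independent centered variables of norm at most $s$, the sum $Y$ satisfies $Ee^{\lambda Y}\le e^{C\lambda^2s^2k}$. The largest absolute partial sum has norm at most $Cs\sqrt k$.
- **(F4)** Under a product measure on $\mathbb R^d$, an increasing event and a decreasing event have nonpositive covariance (Harris's inequality [8]).

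## 3 HOW MUCH NOISE CAN ONE ITEM COLLECT?

This section treats the *low accuracy regime* $J<8\log2$. We scale the weights so that $\sum_iq_i^2=1$, and write $\gamma=EX$ and $Z=X-\gamma$. Hoeffding's lemma gives $Ee^{\lambda Z}\le e^{\lambda^2/2}$.

**Lemma 2.** *There is an absolute $\delta\in(0,\frac12]$ with $Pr(Z\ge\delta)\ge\delta$ and $Pr(Z\le-\delta)\ge\delta$. Moreover, $J\le C\gamma^2$.*

*Proof.* Let $\sigma^2=EZ^2\le1$. Then $\gamma\ge\sum_iq_i^2(2p_i-1)^2=1-\sigma^2$. If $\sigma\le\frac12$, Chebyshev's inequality gives $Pr(X<\frac12)\le16\sigma^2$, and Cauchy–Schwarz gives
$$2^{-8}<Ee^{-14X}\le e^{-7}+4\sigma e^{196}.$$
Hence $\sigma\ge c$ in all cases. As $EZ^4\le C$, Hölder's inequality gives $EZ_+=EZ_-\ge2c_0$ for an absolute $c_0>0$. Also $EZ_+\le c_0+\sqrt{Pr(Z\ge c_0)}$, and likewise for $Z_-$. This proves the first claim.

Since $e^v-1-v$ is nonnegative, and at least $v^2/2$ for $v\ge0$, we get $Ee^{-\lambda Z}\ge1+\delta^3\lambda^2/2$ for $\lambda\ge0$. Thus
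$$\log Ee^{-\lambda X}\ge-\lambda\gamma+\delta^3\lambda^2/4\qquad(0\le\lambda\le1).$$
Suppose $\lambda_1=4\gamma/\delta^3\le1$. The left side is convex, vanishes at $0$, and is nonnegative on $[\lambda_1,1]$. It is therefore nonnegative beyond $\lambda_1$, and $J\le\lambda_1\gamma\le C\gamma^2$. If $\lambda_1>1$, then $\gamma\ge c$, and the claim follows from $J<8\log2$. □

Let $U$ be a set of $u\ge1$ items. For $\zeta\in\mathbb R^U$ and a ranking $L$ of $U$, define
$$T_\zeta(L)=\max_{A}\tfrac12\Big(\sum_{z\in A}\zeta_z-\sum_{z\in U\setminus A}\zeta_z\Big),$$
where $A$ ranges over the prefixes of $L$, including $\emptyset$ and $U$. For a real function $f$ on the rankings of $U$, define the *gain*
$$G_f(\zeta)=\max_L\,(f+H+T_\zeta)(L)-\max_L\,(f+H)(L).$$
It is nonnegative and convex in $\zeta$. For random $\zeta$, sorting by $\zeta$ makes $T_\zeta$ of order $u$. Our key lemma says that the noise in $H$ limits the gain to order $\sqrt u$, whatever $f$ is.

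**Lemma 3.** *Let $f$ be deterministic, and let $\eta$ have independent $\mathcal N(0,8\pi)$ coordinates, independent of the votes. Then $\|G_f(\eta)\|\le C\sqrt u$.*

The full proof is in Appendix A. Its idea is that if many items can cheaply enter or leave the optimal prefix, then many pairs can be cheaply reversed. This lets us trade a bias on the $u$ coordinates of $\eta$ for a much thinner bias on the pairs. Comparing two kinds of pivotal coordinates, and integrating the resulting differential inequality, is a method we borrow from Aizenman and Grimmett's work on percolation [1].

A *box* is a set $\{z:z\in A,\ r(z)\in B\}$, where $A$ and $B$ are integer intervals. Let $Y_x(R)$ be the largest value of $|\sum_{z\in K\setminus\{x\}}Z_{zx}|$ over boxes $K$ with $A\subseteq[x-R,x+R]$. Although boxes depend on the votes, these sums obey the same bound as sums over fixed sets.

**Proposition 4.** *For every item $x$ and every $R\ge1$, $\|Y_x(R)\|\le C\sqrt R$.*

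*Proof.* We use a leave-one-out comparison. Fix a nonempty $U\subseteq I\setminus\{x\}$ and put $\zeta=(Z_{zx})_{z\in U}$. Write $H=H_0+h$, where $H_0$ is obtained by replacing each $M_{zx}$, $z\in U$, by its mean. For a ranking $L$ of $I$ with restriction $L_U$, let $T(L)=\max\{T_\zeta(L_U),T_{-\zeta}(L_U)\}$. The items above $x$ form a prefix, so $|h|\le T$.

Let $L_0$ maximize $H_0$, and let $\Gamma=\max(H_0+2T)-\max H_0$. Then $2T(L_0)\le\Gamma$. Since $H(\hat L)\ge H(L_0)$,
$$T(\hat L)\le (H_0+h+T)(\hat L)-(H_0+h)(L_0)\le\Gamma+T(L_0)\le\tfrac32\Gamma.$$

The maximum of $H_0(L)$ subject to $L_U=L'$ has the form $f(L')+H(L')$. Here $f$ depends only on margins other than those inside $U$ and those between $x$ and $U$. Condition on $f$. We have $\Gamma=\max\{G_f(2\zeta),G_f(-2\zeta)\}$.

The expectation of a convex function cannot decrease when a centered variable in $[-2,2]$ is replaced by a uniform $\pm2$ variable. By Jensen's inequality, it cannot decrease when the latter is replaced by an $\mathcal N(0,2\pi)$ variable, whose conditional mean given its sign is $\pm2$. Apply these replacements to each centered vote in $\pm2\zeta$, with the convex function $\exp(G_f^2/s^2)$. We get $\|G_f(\pm2\zeta)\|\le\|G_f(\eta)\|$, so Lemma 3 gives $\|\Gamma\|\le C\sqrt{|U|}$.

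An interval is a difference of two prefixes. Therefore
$$\Big\|\max_{B\text{ interval}}\Big|\sum_{z\in U,\ r(z)\in B}Z_{zx}\Big|\,\Big\|\le\|2T(\hat L)\|\le C\sqrt{|U|}.\tag{1}$$

Finally, enclose $[x-R,x+R]$ in an interval whose length is a power of two and at most $6R$, and halve it repeatedly. Every $A$ is a disjoint union of pieces, at most two from each depth. Depth $j$ has $2^j$ pieces, each of length at most $6R2^{-j}$. Apply (1) to each piece intersected with $I\setminus\{x\}$. By (F2),
$$\|Y_x(R)\|\le C\sum_{j\ge0}\sqrt{(j+1)R2^{-j}}\le C\sqrt R.\qquad\square$$

## 4 HOW FAR IS KEMENY FROM THE TRUTH?

### 4.1 Upper bounds

**Theorem 5.** *For all $m,n,\boldsymbol p,\boldsymbol q$, every item $x$, every $k>0$ and all ranks $a<b$,*
$$Pr(|r(x)-x|\ge k)\le Ce^{-cJk},\qquad\pi_{KY}(a,b)\le Ce^{-cJ(b-a)}.$$
*For Grofman weights, $J$ may be replaced by $\Phi$.*

Accurate panels need only a counting argument. Cut $I$ after each $a$ for which the top $a$ items of $\hat L$ are $\{1,\dots,a\}$, and call the resulting intervals *blocks*. Every reversed pair lies inside a block. Let $N(x)$ be the number of reversed pairs in the block of $x$.

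**Lemma 6.** *We have $|r(x)-x|\le N(x)$. For $j\ge1$ and independent copies $X_1,\dots,X_j$ of $X$,*
$$Pr(N(x)=j)\le16^jPr(X_1+\dots+X_j\le0)\le(16e^{-J})^j.$$

*Proof.* A block of length $\ell$ with $j$ reversed pairs can be sorted by $j$ adjacent swaps. These must use each of its $\ell-1$ inner boundaries, so $\ell\le j+1$. This gives the first claim.

There are at most $(j+1)^2\le4^j$ possible intervals containing $x$. By counting inversion tables, each has at most $\binom{j+\ell-1}{\ell-1}\le4^j$ orders with $j$ reversed pairs. For such an order to occur in $\hat L$, sorting the block must not increase $H$. So $j$ specified margins must have a nonpositive sum. A union bound and Chernoff's bound finish the proof. □

*Proof of Theorem 5.* If $J\ge8\log2$, then $16e^{-J}\le e^{-J/2}\le\frac1{16}$. Lemma 6 bounds the displacement probability by $2e^{-Jk/2}$. The case $J=0$ is trivial.

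Now let $0<J<8\log2$, with the normalization of Section 3. For integers $t\ge1$, put $P_t=\max_xPr(|r(x)-x|\ge3t)$. In Appendix B we derive from Proposition 4 that, whenever $\gamma^2t\ge1$,
$$P_t\le2^{-6}\sum_{j\ge1}2^{7j/4}P_{2^{j-1}t}+Ce^{-c\gamma^2t}.\tag{2}$$
Fix such a $t$ and let $P^*=\sup_{s\ge t}s^2P_s$. This is finite, since $P_s=0$ for $s\ge m$. Apply (2) at each $s\ge t$ and multiply by $s^2$. As $\sum_{j\ge1}2^{-j/4}<6$,
$$P^*\le\tfrac38P^*+C\sup_{s\ge t}s^2e^{-c\gamma^2s}\le\tfrac38P^*+C\gamma^{-4}e^{-c\gamma^2t/2}.$$
Hence $P_t\le P^*/t^2\le Ce^{-c\gamma^2t}$. After enlarging $C$, this also holds when $\gamma^2t<1$. By Lemma 2, $P_t\le Ce^{-cJt}$. Since $J$ is bounded, rounding $k/3$ down only changes $C$.

If $a<b$ are reversed, one of them is displaced by at least $(b-a)/2$. This gives the second bound. The last claim follows from Lemma 1. □

Summing over pairs gives $D(KY,\boldsymbol p,\boldsymbol q)\le Cm\min\{m,1/J\}$ for any nonnegative weights. For example, if $\bar p$ is the average accuracy, Lemma 1 shows that *unweighted* Kemeny has expected error at most $Cm/(n(\bar p-\frac12)^2)$. For Grofman weights we can say more.

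**Theorem 7.** *For all $m,n,\boldsymbol p$, we have $D(KY,\boldsymbol p,\boldsymbol q^*)\le C\varepsilon m\min\{m,1+1/\Phi\}$.*

*Proof.* If $J<8\log2$, then $\varepsilon\ge2^{-18}$ and $J\ge\Phi/2$ by Lemma 1, so the bound just stated suffices. Otherwise, Lemmas 6 and 1 give
$$D(KY,\boldsymbol p,\boldsymbol q^*)\le\sum_xEN(x)\le m\Big(32\varepsilon+\sum_{j\ge2}j(16e^{-J})^j\Big)\le Cm(\varepsilon+e^{-2J})\le Cm\varepsilon.\qquad\square$$

### 4.2 Lower bounds

The next argument exchanges two items of the true ranking, as in [10].

**Proposition 8.** *Every rule $g$, even a randomized one that knows $\boldsymbol p$, satisfies*
$$\pi_g(a,b)\ge\tfrac14e^{-4\Phi(b-a)},\qquad D(g,\boldsymbol p,\boldsymbol q)\ge c\,\varepsilon m\min\{m,1+1/\Phi\}.$$

*Proof.* Reveal the items at all true ranks other than $a$ and $b$. Two equally likely rankings remain, and they differ on $2(b-a)-1$ pairs. Ordering the two remaining items is a test between them, so Lemma 1 gives the first bound. For $b=a+1$ this is the two-item problem, so $\pi_g(a,a+1)\ge\varepsilon$.

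If $\Phi\ge1$, the adjacent pairs contribute $(m-1)\varepsilon$, which suffices. If $\Phi<1$, each integer distance $k\le\min\{m/2,1/\Phi\}$ contributes at least $\frac m2\cdot\frac14e^{-4}$. There are at least $\frac12\min\{m/2,1/\Phi\}$ such distances. □

**Corollary 9.** *Consider Kemeny with Grofman weights.*

1. *Its maximum displacement is at most $C\min\{m,\log m/\Phi\}$ with probability at least $1-1/m$. For $m\ge32$ and $t=\lfloor\min\{m/2,\log m/(16\Phi)\}\rfloor$, every rule has, for some $L^*$, maximum displacement at least $t/2$ with probability at least $\frac12$.*
2. *We have $Pr(\hat L\ne L^*)\asymp\min\{1,m\varepsilon\}$, and no rule has worst-case failure probability of smaller order.*

*Proof.* (1) The upper bound is a union bound in Theorem 5. For the lower bound we may assume $t\ge1$. Let $L_j$ be obtained from $1\succ\dots\succ m$ by moving item $j\le m/2$ down $t$ places. An output with maximum displacement below $t/2$ identifies $j$. The law of the data under $L_j$ has KL divergence $2\Phi t$ from the law under $1\succ\dots\succ m$.

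Fano's inequality [12] says that a test among $K$ laws, each with divergence at most $d$ from a common law, has average error at least $1-(d+\log2)/\log K$. Here $K=\lfloor m/2\rfloor$ and $d\le\frac18\log m$, so the error is at least $\frac12$.

(2) If $\Phi\ge1$, the upper bound follows from Theorem 7 and Markov's inequality. If $\Phi<1$, it is trivial because $\varepsilon\ge c$. For the lower bound, reveal a uniform $L^*$ up to the order within the rank pairs $(1,2),(3,4),\dots$. This leaves $\lfloor m/2\rfloor$ independent two-item problems, so any rule succeeds with probability at most $(1-\varepsilon)^{\lfloor m/2\rfloor}$. □

The table summarizes the bounds, omitting absolute constant factors.

| | Kemeny, upper bound | Any rule, lower bound |
|---|---|---|
| Reversing a pair at distance $k$ | $e^{-c\Phi k}$ | $e^{-4\Phi k}$ |
| Expected Kendall-tau distance | $\varepsilon m\min\{m,1+1/\Phi\}$ | the same |
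| Maximum displacement | $\min\{m,\log m/\Phi\}$ | the same, up to rounding |
| Probability of any error | $\min\{1,m\varepsilon\}$ | the same |

### 4.3 Open Questions

Our constants are far from sharp. What is the largest possible ratio between the errors of Kemeny and of the optimal rule? Can $c$ in Theorem 5 be taken arbitrarily close to 1? We also do not determine the exact order of the error for non-optimal weights, and we make no claim about computing $\hat L$.

## 5 CONCLUSION

For every panel and every number of items, the most likely ranking is within a universal factor of the best achievable expected distance. That distance is determined, up to constants, by $m$ and two quantities from the two-item problem, $\varepsilon$ and $\Phi$. This gives a precise form to the conjecture in [9] that the binary case governs the dependence on the experts.

## A PROOFS OF SECTION 3

**Lemma 3.** *Let $f$ be deterministic, and let $\eta$ have independent $\mathcal N(0,8\pi)$ coordinates, independent of the votes. Then $\|G_f(\eta)\|\le C\sqrt u$.*

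*Proof.* A *state* $\theta=(L,s)$ consists of a ranking of $U$ and a cut $s\in\{0,\dots,u\}$. Introduce further independent uniform signs $b_1,\dots,b_u$. We use three kinds of *coordinates* $j$. Each has a random value $\omega_j$, and a sign $\chi_j(\theta)\in\{\pm1\}$ in each state.

| Coordinate $j$ | Value $\omega_j$ | $\chi_j(\theta)=+1$ when |
|---|---|---|
| pair $y<z$ in $U$ | $M_{yz}$ | $y\succ_Lz$ |
| item $z\in U$ | $\eta_z$ | $z$ is among the top $s$ of $L$ |
| slot $k\in\{1,\dots,u\}$ | $b_k$ | $k\le s$ |

Write $\omega_j^\theta=\chi_j(\theta)\omega_j$ and $V(\theta)=f(L)+\frac12\sum_j\omega_j^\theta$. Let $\hat\theta$ maximize $V$, with ties broken by a fixed priority order. For $\theta'=(L',s')$,
$$V(\theta)-V(\theta')=f(L)-f(L')+\sum_{j:\chi_j(\theta)\ne\chi_j(\theta')}\omega_j^\theta.\tag{3}$$
So the event $\mathcal E_\theta=\{\hat\theta=\theta\}$ is increasing in the variables $\omega_j^\theta$.

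Fix $\theta$ in Steps 1–4, and name the items by their positions in $L$. Let $d(y)=|y-s-\frac12|+\frac12$ be the distance from the cut. This function is convex and 1-Lipschitz. Its values are positive integers, each taken at most twice. Give each pair the weight $W_{yz}=1/\max\{d(y),d(z)\}$, and each slot the weight $1$.

Call a pair or slot *positive* if $\omega_j^\theta\ge E\omega_j^\theta$, and let $\phi_j$ be the indicator of this event. For an item, let $\phi_z=\min\{\omega_z^\theta,0\}$. Define
$$A_\theta=\sum_{\text{items }z}(\phi_z-E\phi_z),\qquad B_\theta=\sum_{\text{pairs, slots }j}W_j(\phi_j-E\phi_j).$$
For $\alpha,\beta\in[0,1]$, let $Q=Q_{\alpha,\beta}$ have density proportional to $e^{\alpha A_\theta+\beta B_\theta}$ with respect to the original law. It is a product measure, and
$$\partial_\alpha Q(\mathcal E_\theta)=\sum_{\text{items }z}\mathrm{Cov}_Q(\phi_z,\mathbf 1_{\mathcal E_\theta}),\qquad\partial_\beta Q(\mathcal E_\theta)=\sum_{\text{pairs, slots }j}W_j\,\mathrm{Cov}_Q(\phi_j,\mathbf 1_{\mathcal E_\theta}).$$

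With $\delta$ from Lemma 2, a *rival* is a state $\theta'$ with $V(\theta')>V(\theta)-\delta$. A coordinate is *loose* if its sign in some rival differs from its sign in $\theta$. Let $\kappa$ be the largest $|s'-s|$ over all rivals.

**Step 1: derivatives count loose coordinates.** We claim that
$$\partial_\alpha Q(\mathcal E_\theta)\le C\,E_Q\big[\mathbf 1_{\mathcal E_\theta}\cdot\#\{\text{loose items}\}\big],\tag{4}$$
$$\partial_\beta Q(\mathcal E_\theta)\ge c\,E_Q\big[\mathbf 1_{\mathcal E_\theta}\,W^+\big],\tag{5}$$
where $W^+$ is the total weight of the pairs and slots that are both loose and positive.

Condition on all coordinates except $j$, and write $\omega=\omega_j^\theta$. By (3), either $\mathcal E_\theta$ is impossible, in which case there is nothing to prove, or it is an upper half-line in $\omega$ with some endpoint $\tau$. In the latter case, $j$ is loose exactly when $\omega<\tau+\delta$. Since $Q$ is a product measure, it suffices to bound the conditional covariances.

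For an item, $\omega$ has $Q$-density $\psi(v)\propto\exp(-v^2/(16\pi)+\alpha\min\{v,0\})$.

- If $\tau\ge0$, the covariance is $|E_Q\phi_j|\,Q(\omega>\tau)\le C\,Q(\omega>\tau)$. Also $Q(\omega>\tau+\delta)\le e^{-\delta^2/(16\pi)}Q(\omega>\tau)$.
- If $\tau<0$, the covariance is $E_Q[(E_Q\phi_j-\omega)\mathbf 1_{\omega\le\tau}]\le\int_{-\infty}^\tau|v|\psi(v)\,dv$. This is at most $8\pi\psi(\tau)$, because $\psi'(v)\ge|v|\psi(v)/(8\pi)$ for $v<0$. Also $\psi\ge e^{-\delta^2/(16\pi)}\psi(\tau)$ on $[\tau,\tau+\delta]$.

In both cases the covariance is at most $C\,Q(\tau<\omega<\tau+\delta)$. This proves (4).

For a pair or slot, the event $\mathcal P$ that it is positive is also an upper half-line. The two half-lines are nested, so the covariance equals $Q(\mathcal P\cap\mathcal E_\theta)\,Q(\mathcal P^c\cap\mathcal E_\theta^c)\ge0$. If $j$ can be both loose and positive, then $\tau>E\omega-\delta$. Then $\mathcal P^c\cap\mathcal E_\theta^c$ contains $\{\omega\le E\omega-\delta\}$. This event has $Q$-probability at least $\delta/e$, by Lemma 2 and $\beta W_j\le1$. This proves (5).

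**Step 2: loose items force loose pairs.** We claim that
$$\#\{\text{loose items}\}\le4\kappa+216\sum_{\text{loose pairs }e}W_e.\tag{6}$$
Rankings are transitive, so we have:

(∗) If $y<w<z$ and the pair $yz$ is loose, then $yw$ or $wz$ is loose.

The *load* of an item is the total weight of the loose pairs containing it. Call an item *heavy* if its load is at least $\frac1{12}$. The number $h$ of heavy items is at most $24\sum_{e\text{ loose}}W_e$.

Let $z$ be loose and not heavy, with $d:=d(z)\ge2\kappa$. In some rival, $z$ changes sides, so it moves at least $d-\kappa\ge d/2$ positions. Thus $z$ lies in at least $d/2$ loose pairs $yz$. Fewer than $d/4$ of them have $d(y)\le3d$, since each such pair weighs at least $1/(3d)$.

For each of the others, $|y-z|\ge d(y)-d\ge\frac23d(y)$. By (∗), the interval with endpoints $y,z$ contains at least $|y-z|$ loose pairs touching $y$ or $z$. Each weighs at least $1/d(y)$. So the loads of $y$ and $z$ sum to at least $\frac23$, and $y$ is heavy. It follows that $h\ge d/4$.

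Every loose item is therefore heavy, or has $d(z)\le\max\{2\kappa,4h\}$. There are at most $4\kappa+9h$ such items, which proves (6).

**Step 3: enough loose coordinates are positive.** For a pair $y<z$ of length $k=z-y$, call $w$ a *relay* if $\min\{w-y,z-w\}\ge k/3$ and both $yw$ and $wz$ are positive. The pair is *poor* if it has fewer than $\delta^2k/6$ relays. A *run* of length $k$ is one of the slot sets $\{s+1,\dots,s+k\}$ and $\{s-k+1,\dots,s\}$. It is *poor* if fewer than $\delta k/2$ of its slots are positive.

Under $Q$, pairs and slots are independently positive, each with probability at least $\delta$. A pair of length $k$ has at least $k/3-1$ candidate relays, and these involve disjoint sets of pairs. By Hoeffding's inequality, a pair or run of length $k$ is poor with probability at most $Ce^{-ck}$.

Let $W^-$ be the total weight of poor pairs plus the total length of poor runs. Being poor is a decreasing event, so (F4) gives
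$$E_Q[\mathbf 1_{\mathcal E_\theta}W^-]\le C\,Q(\mathcal E_\theta)\Big(\sum_{y<z}\frac{e^{-c(z-y)}}{d(y)}+\sum_{k\ge1}ke^{-ck}\Big)\le C\log(eu)\,Q(\mathcal E_\theta).\tag{7}$$

Consider a loose pair $yz$ of length $k$ that is not poor. By (∗), each relay supplies a loose positive pair. Charge $6W_{yz}/(\delta^2k)$ to each of these pairs, which covers $W_{yz}$. A pair $e$ of length $\ell$ is charged only by pairs that span it, share an endpoint with it, and have length in $(\ell,3\ell]$. There are at most $4\ell$ of these. Each weighs at most $W_e$, by convexity of $d$. So $e$ is charged at most $24W_e/\delta^2$.

Also, if $\kappa>0$, some run of length $\kappa$ consists of loose slots. Either it is poor, or at least $\delta\kappa/2$ of its slots are positive. Altogether,
$$\kappa+\sum_{\text{loose pairs }e}W_e\le CW^++W^-.\tag{8}$$

**Step 4: trading one bias for the other.** By (4)–(8), there is an absolute $C_1\ge1$ with
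$$\partial_\alpha Q(\mathcal E_\theta)\le C_1\,\partial_\beta Q(\mathcal E_\theta)+C_1\sqrt u\,Q(\mathcal E_\theta).$$
For $0\le\lambda\le1/C_1$, the function $v\mapsto e^{C_1v\sqrt u}\,Q_{\lambda-v,\,C_1v}(\mathcal E_\theta)$ is therefore nondecreasing on $[0,\lambda]$. Hence
$$Q_{\lambda,0}(\mathcal E_\theta)\le e^{C_1\lambda\sqrt u}\,Q_{0,C_1\lambda}(\mathcal E_\theta).$$
The normalizing constants satisfy $Ee^{\lambda A_\theta}\le e^{C\lambda^2u}$ by (F3), and $Ee^{C_1\lambda B_\theta}\ge1$ by Jensen's inequality. Thus
$$E[\mathbf 1_{\mathcal E_\theta}e^{\lambda A_\theta}]\le Ce^{C\lambda^2u}\,E[\mathbf 1_{\mathcal E_\theta}e^{C_1\lambda B_\theta}].$$
The events $\mathcal E_\theta$ partition the sample space. Summing over $\theta$, and writing $B^*=\max_\theta|B_\theta|$, we obtain
$$Ee^{\lambda A_{\hat\theta}}\le Ce^{C\lambda^2u}\,Ee^{C_1\lambda B^*}\qquad(0\le\lambda\le1/C_1).\tag{9}$$

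**Step 5: $\|B^*\|\le C\sqrt u$.** The slot part of $B_\theta$ equals $\frac12\sum_k\chi_k(\theta)b_k$. By (F3), its largest absolute value $b^*$ has norm at most $C\sqrt u$.

For the pairs we use the dyadic decomposition of Fernandez de la Vega [5]. For an ordered list $K$ of distinct items of $U$, let
$$\Sigma(K)=\sum_{y\text{ before }z\text{ in }K}\big(\mathbf 1_{Z_{yz}\ge0}-Pr(Z_{yz}\ge0)\big).$$
For $1\le k\le u$, let $\Sigma_k$ be the maximum of $|\Sigma(K)|$ over lists of length at most $k$.

Place the $i$-th item of such a list at the point $(i-1)/k$. A pair has *depth* $j$ if its two points first differ in the $j$-th binary digit. There are at most $2^{1-j}k^2$ pairs of depth $j$. These pairs and their orientations are determined by the set of listed items and their first $j$ digits, which leaves at most $(eu/k)^k2^{jk}$ possibilities. By (F2) and (F3),
$$\|\Sigma_k\|\le C\sum_{j\ge1}\sqrt{2^{-j}k^2}\,\sqrt{jk+k\log(eu/k)}\le Ck^{3/2}\sqrt{\log(eu/k)}\le Cu^{1/4}k^{5/4}.$$

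Now $W_{yz}=\sum_{\ell\ge1}\frac1{\ell(\ell+1)}\mathbf 1_{d(y),d(z)\le\ell}$, and at most $\min\{2\ell,u\}$ items have $d(y)\le\ell$. Therefore
$$\|B^*\|\le\|b^*\|+Cu^{1/4}\sum_{\ell\ge1}\frac{\min\{2\ell,u\}^{5/4}}{\ell^2}\le C\sqrt u.$$

**Step 6: conclusion.** By (9), Step 5 and (F1), we have $Ee^{\lambda A_{\hat\theta}}\le Ce^{C\lambda^2u}$ for $0\le\lambda\le1/C_1$. This also holds for larger $\lambda$, since $\phi_z\le0$ implies $A_\theta\le Cu$. Hence $\|(A_{\hat\theta})_+\|\le C\sqrt u$.

Finally,
$$\max_L(f+H+T_\eta)\le V(\hat\theta)+b^*\le\max_L(f+H)+\tfrac12\sum_{z\in U}\omega_z^{\hat\theta}+2b^*.$$
Using $\frac12v=\min\{v,0\}+\frac12|v|$, we get
$$0\le G_f(\eta)\le A_{\hat\theta}+\tfrac12\sum_{z\in U}(|\eta_z|-E|\eta_z|)+2b^*.$$
The positive part of each of the three terms has norm at most $C\sqrt u$. □

## B PROOFS OF SUBSECTION 4.1

We first show that worse items tend to receive worse positions.

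**Lemma 10.** *For every $s$, $Pr(r(x)>s)$ is nondecreasing in $x$.*

*Proof.* Let $L$ rank $x+1$ above $x$, and let $L'$ be $L$ with these two items exchanged. By relabeling, $Pr(\hat L=L')$ equals the probability of the output $L$ when $x$ and $x+1$ are exchanged in the truth. That exchange affects only $M_{x+1,x}$, whose law changes from that of $-X$ to the stochastically larger law of $X$.

If $L$ is optimal, raising this margin keeps it optimal and creates no new optimal ranking. Hence $Pr(\hat L=L)\le Pr(\hat L=L')$. Sum over all $L$ whose top $s$ items include $x+1$ but not $x$. □

*Proof of inequality (2).* Fix an integer $t$ with $\gamma^2t\ge1$, and an integer $a\ge1$ with $a+2t<m$. Call the items $v\le a$ *good* and the others *bad*. For $i=1,2$, let $n_i$ count the good items with $r(v)>a+it$. We will bound $En_2$.

**Step 1: a competing ranking.** We modify $\hat L$ in one of two ways. In each case $\mathcal D$ denotes the set of pairs $(x,y)$ such that $x$ overtakes $y$.

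- *Case 1: $n_1\le t/4$.* Take the $n_2$ good items with $r(v)>a+2t$ and move them, in their current order, to just after position $a+t$. Each overtakes at least $3t/4$ bad items and at most $t/4$ good items. Put $\nu=n_2$.
- *Case 2: $n_1>t/4$.* Move all good items ahead of all bad items, keeping the order within each class. (Braverman and Mossel [3] use this move for Mallows noise.) The first $a+t$ positions of $\hat L$ hold at least $t$ bad items, so $|\mathcal D|\ge tn_1$. Put $\nu=n_1$.

In both cases $\nu\ge n_2$. Each margin has mean $\pm\gamma$, and the margin of a good item over a bad one has mean $\gamma$. So the means over $\mathcal D$ sum to at least $\gamma t\nu/2$. Optimality of $\hat L$ gives $\sum_{\mathcal D}M_{xy}\le0$. Hence
$$\gamma t\nu/2\le\Big|\sum_{(x,y)\in\mathcal D}Z_{xy}\Big|.\tag{10}$$

**Step 2: assigning pairs to displaced items.** For an integer $k$, write $k^\circ=k-a-\frac14$. The *radius* of an item is $R(v)=\max\{|v^\circ|,4|r(v)^\circ|\}$. The radii are distinct, because the numbers $|v^\circ|$ are distinct non-integers and the numbers $4|r(v)^\circ|$ are distinct integers. The *owner* of a pair in $\mathcal D$ is its endpoint of larger radius.

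Every owner $v$ satisfies $r(v)^\circ/v^\circ\le\frac14$. To see this, take $(x,y)\in\mathcal D$, so that $x$ is good and $r(y)<r(x)$.

- If $y$ is good, we are in Case 1, and the ratio is negative for both items.
- If $y$ is bad and its ratio exceeds $\frac14$, then $R(y)=4r(y)^\circ<4r(x)^\circ\le R(x)$.
- If $y$ is bad and the ratio of $x$ exceeds $\frac14$, then $r(x)^\circ<0$ and $R(x)=4|r(x)^\circ|<4|r(y)^\circ|\le R(y)$.

Consequently, every owner satisfies $|r(v)-v|\ge\max\{\frac34|v^\circ|,\,|r(v)^\circ|\}$.

The *level* of an owner is the least $j\ge0$ with $|r(v)-v|<3t2^j$. An owner of level $j$ has $R(v)<12t2^j$, and it belongs to the deterministic set $I_j=\{v:|v^\circ|<4t2^j\}$. This set has at most $8t2^j$ items. So the number $m_j$ of owners of level $j$ satisfies
$$Em_j\le8t2^jP_{2^{j-1}t}\qquad(j\ge1).\tag{11}$$

We also have $m_0\le32\nu$. In Case 2 this holds since $m_0\le8t<32n_1$. In Case 1, suppose the overtaken item $y$ owns $(x,y)$. Then $R(y)>4r(x)^\circ>\max\{8t,4|r(y)^\circ|\}$, so $|y^\circ|>8t$ and $y\notin I_0$. Thus only the $\nu$ moved items can be owners of level $0$.

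**Step 3: bounding the noise.** Fix an owner $v$ of level $j$. In either case, its good partners in $\mathcal D$ are exactly the good items whose positions lie in some interval, and likewise for its bad partners. The condition $R(w)<R(v)$ restricts each of $w$ and $r(w)$ to an interval. So the partners in the pairs owned by $v$ form at most two boxes, both within distance $16t2^j$ of $v$. These pairs contribute at most $2Y_v(16t2^j)$ to (10).

Put $h_j=2^{-13}\gamma t\,2^{3j/4}$ and
$$\Xi=\sum_{j\ge0}\sum_{v\in I_j}\big(Y_v(16t2^j)-h_j\big)_+.$$
Then (10) gives $\gamma t\nu/2\le2\sum_{j\ge0}h_jm_j+2\Xi$. Since $2h_0m_0\le\gamma t\nu/4$,
$$n_2\le\nu\le\frac8{\gamma t}\Big(\sum_{j\ge1}h_jm_j+\Xi\Big).\tag{12}$$
Integrating the tail bound from Proposition 4 and (F1), and using $\gamma^2t\ge1$, we get
$$E\Xi\le C\sum_{j\ge0}(t2^j)^{3/2}\exp(-c\gamma^2t\,2^{j/2})\le Ct^{3/2}e^{-c\gamma^2t}\le C\gamma t^2e^{-c\gamma^2t}.$$
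Together with (11) and (12), this yields
$$\frac{En_2}t\le2^{-7}\sum_{j\ge1}2^{7j/4}P_{2^{j-1}t}+Ce^{-c\gamma^2t}.\tag{13}$$

**Step 4: from counts to one item.** If $x+3t>m$, then $r(x)\ge x+3t$ is impossible. Otherwise take $a=x+t-1$, so that this event is $r(x)>a+2t$. By Lemma 10, each of the $t$ good items $x,\dots,a$ is at least as likely as $x$ to be placed after position $a+2t$. Hence $Pr(r(x)\ge x+3t)\le En_2/t$, which is bounded by (13).

Reversing all votes and relabeling each $v$ as $m+1-v$ preserves the model. So the right side of (13) also bounds $Pr(r(x)\le x-3t)$. Adding the two bounds proves (2). □
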